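# Necessary and Sufficient Conditions for Torpid Mixing of Tempering with Linear Energy Range and Subexponentially Many Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Woodard, Schmidler and Huber gave sufficient conditions for torpid mixing of parallel and simulated tempering in terms of conductance, persistence and overlap. We measure persistence within a window of temperatures and obtain a condition that is also necessary. Suppose that the range of the log-density is at most linear in the problem size and that the number of temperatures is subexponential. Then parallel tempering is torpidly mixing if and only if, for some set and some window, the number of chains in the window that occupy the set has an exponentially small ratio of flow to variance. The temperatures and the reversible update kernels are arbitrary, and no overlap between temperatures is assumed. For simulated tempering with polynomially many temperatures we characterize both torpid and rapid mixing, with no restriction on the range. We also strengthen the original upper bounds: the exponent $1/4$ for simulated tempering is replaced by the optimal exponent $1/2$, and for tempered densities the overlap condition is removed.

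**Key words:** Markov chain, torpid mixing, spectral gap, tempering, Cheeger inequality.

**AMS Subject Classification:** Primary 65C40; Secondary 60J22.

## 1 Introduction

Parallel tempering [7] and simulated tempering [12] sample from a multimodal distribution by linking it to a sequence of flatter distributions. Whether this helps depends on the target. Madras and Zheng [11] proved rapid mixing for the mean-field Ising model, while Bhatnagar and Randall [1; 2] proved torpid mixing for the three-state mean-field Potts model.

For general targets, Woodard, Schmidler and Huber gave sufficient conditions for rapid mixing [16] and for torpid mixing [17]. The second paper is the one closest to ours. Its main result, Theorem 3.1, bounds the spectral gaps from above using the conductance, persistence and overlap of a set. Its authors note that the two sets of conditions do not combine into a characterization.

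Later work has mainly strengthened the lower bounds. Ge, Lee and Risteski [6] and Zhou [19] analyze simulated tempering on mixtures. For parallel tempering, Lee and Shen [9] replace an exponent linear in the number of modes by one logarithmic in the number of temperatures. Son [14] treats multimodal Gibbs measures at low temperature, and Rudzis [13] derives bounds from the partition function. These results give sufficient conditions, which rely on good mixing at the highest temperature and on closeness of adjacent distributions. They do not determine which tempering chains are torpid.

Here we give such a criterion. We define a *window conductance* $\Theta$ from subsets of the original state space, and bound both spectral gaps above and below in terms of it (Theorems 3.1 and 3.2). Let $M$ be the problem size. If $\ln\pi$ has range $O(M)$ and there are $e^{o(M)}$ temperatures, parallel tempering is torpid exactly when $\Theta$ is exponentially decreasing. The range condition holds, for example, for mean-field and bounded-degree spin systems with bounded interactions.

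Under the same two assumptions, torpid mixing of parallel tempering implies torpid mixing of simulated tempering. This is a converse, at the exponential scale, to the comparison of Zheng [18]; the question of a converse is noted in [2].

We also improve the bounds of [17] in their own terms, without either assumption (Theorems 3.3 and 3.4). Section 4 shows that the conditions of [17] are not necessary and that our exponent $1/2$ is optimal. Section 5 interprets $\Theta$.

## 2 Preliminaries

Let $\pi$ be a probability density on a $\sigma$-finite measure space $(\mathscr X,\mathscr F,\lambda)$ with $\mathscr F$ countably generated. We restrict $\mathscr X$ so that $\pi>0$. Write $\phi[A]=\int_A\phi$ for a density $\phi$, with $d\lambda$ omitted from integrals, and assume that $0<\pi[A]<1$ for some $A$. All test functions are real, bounded and measurable. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

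For a $\mu$-reversible kernel $P$, the Dirichlet form, spectral gap and conductance are

$$\mathscr E_P(f)=\tfrac12\iint (f(z)-f(y))^2\mu(dz)P(z,dy),$$

$$\mathbf{Gap}(P)=\inf_{\mathrm{Var}_\mu(f)>0}\frac{\mathscr E_P(f)}{\mathrm{Var}_\mu(f)},\qquad \Phi_P(A)=\frac{\mathscr E_P(\mathbf 1_A)}{\mu(A)\mu(A^c)}\le2 .$$

All objects may depend on $M$. A quantity is *exponentially decreasing* if it is at most $e^{-\alpha M}$ for some $\alpha>0$ and all large $M$. A chain is *torpidly mixing* if its gap is exponentially decreasing, and *rapidly mixing* if its gap is at least an inverse polynomial in $M$.

### 2.1 Parallel and Simulated Tempering

We use the chains of [17]. Put $u=\ln\pi$, and let $L=\sup u-\inf u\in[0,\infty]$ be the *energy range*. The set $\mathscr B=\{\beta\in[0,1]:\int\pi^\beta<\infty\}$ is an interval. For $\beta\in\mathscr B$ let $\pi_\beta\propto\pi^\beta$, and let $T_\beta$ be any $\pi_\beta$-reversible kernel. Choose $\beta_0<\dots<\beta_N=1$ in $\mathscr B$, with $N\ge1$, and set $\phi_k=\pi_{\beta_k}$ and $T_k=T_{\beta_k}$.

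*Parallel tempering* has stationary density $\pi_{pt}(x)=\prod_k\phi_k(x_k)$. The update move $T$ applies $T_k$ to a uniformly chosen coordinate $k$. The swap move $Q$ proposes exchanging $x_k$ and $x_l$ and accepts by the Metropolis rule. In scheme **PT1**, $k$ and $l$ are independent and uniform. In scheme **PT2**, they form a uniform adjacent pair.

*Simulated tempering* has stationary density $\phi_k(z)/(N+1)$ on pairs $(z,k)$. The move $T$ applies $T_k$ to $z$. The move $Q$ proposes a level $l$ and accepts by the Metropolis rule. In scheme **ST1**, $l$ is uniform. In scheme **ST2**, $l=k\pm1$ with equal probability, and levels out of range are rejected.

Each move holds with probability $1/2$. The kernels $P_{pt}$ and $P_{st}$ are the respective products $QTQ$.

### 2.2 Persistence and Overlap

The persistence and overlap of [17] are

$$\gamma(A,\beta)=\min\Big\{1,\frac{\pi_\beta[A]}{\pi[A]}\Big\},\qquad \delta(A,k,l)=\frac1{\phi_k[A]}\int_A\min\{\phi_k,\phi_l\}.$$

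We write $\gamma(A,k)$ when $\phi_k$ replaces $\pi_\beta$. The smallest adjacent overlap is

$$\delta=\min_{0\le k<N}\int\min\{\phi_k,\phi_{k+1}\}.$$

## 3 Two-Sided Bounds on the Spectral Gaps of Tempering Chains

For $f$ on $\mathscr X$, let $V_k(f)=\mathrm{Var}_{\phi_k}(f)$ and $\mathscr E_k(f)=\mathscr E_{T_k}(f)$. Define

$$m_{kl}(z,y)=\min\{\phi_k(z)\phi_l(y),\phi_l(z)\phi_k(y)\},\qquad W_{kl}(f)=\tfrac12\iint(f(z)-f(y))^2m_{kl}(z,y),$$

with $W_{kl}=0$ if an index is $-1$ or $N+1$. A set used as an argument stands for its indicator. Thus $W_{kl}(A)$ is the stationary probability that a proposed swap of levels $k$ and $l$ takes level $k$ out of $A$.

A *window* is an interval $I=\{a,\dots,b\}$ of levels. For $0<\pi[A]<1$ define

$$\Theta(A,I)=\frac{\sum_{k\in I}\mathscr E_k(A)+W_{a-1,a}(A)+W_{b,b+1}(A)}{\sum_{k\in I}\phi_k[A]\,\phi_k[A^c]},\qquad \Theta=\inf_{A,I}\Theta(A,I).\tag{1}$$

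We call $\Theta$ the *window conductance*. Let $\Theta_0$ be the infimum over $A$ with $I=\{0,\dots,N\}$, so that $\Theta\le\Theta_0\le2$. The following results are proved in the Appendix.

**Theorem 3.1.** *Let $P_{pt}$ use scheme* **PT1** *or* **PT2**, *and put $D=\ln(2(N+2)/\Theta)$. Then*

$$\exp\Big(-C\min\big\{ND,\;D+D^{1/3}L^{2/3}\big\}\Big)\;\le\;\mathbf{Gap}(P_{pt})\;\le\;14\,\Theta^{1/2},$$

*where the left side is read as zero if $\Theta=0$. For* **PT2**, *also $\mathbf{Gap}(P_{pt})\le2\Theta/N$.*

**Theorem 3.2.** *Let $P_{st}$ use scheme* **ST1** *or* **ST2**. *Then*

$$\frac{c\,\delta\,\Theta^2}{(N+1)^7}\;\le\;\frac{c\,\delta\,\Theta_0^2}{(N+1)^7}\;\le\;\mathbf{Gap}(P_{st})\;\le\;2\min\Big\{\delta,\frac{(N+1)\Theta}{\delta}\Big\}.$$

**Corollary 3.1.** *Assume that $N=e^{o(M)}$.*

1. *If $\Theta$ is exponentially decreasing, then parallel and simulated tempering are torpidly mixing.*
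2. *If $L=O(M)$, or if $N$ is bounded, then parallel tempering is torpidly mixing if and only if $\Theta$ is exponentially decreasing.*
3. *Simulated tempering is torpidly mixing if and only if $\min\{\Theta,\delta\}$ is exponentially decreasing. If $N$ is polynomially bounded, it is rapidly mixing if and only if $\min\{\Theta,\delta\}$ is at least an inverse polynomial.*

Parts 1 and 3 follow from the theorems, since the last bound of Theorem 3.2 is at most $2\sqrt{(N+1)\Theta}$. In part 2, an exponentially decreasing gap forces $D\ge\alpha M$ for some $\alpha>0$, and hence $\Theta\le2(N+2)e^{-\alpha M}$.

For Metropolis updates with adequate overlap, the criterion depends on the temperatures only through $\beta_0$.

**Corollary 3.2.** *Let $T_\beta$ be the Metropolis kernel for a $\lambda$-reversible proposal that does not depend on $\beta$. Assume that $N$ and $1/\delta$ are $e^{o(M)}$. Then $\Theta$ is exponentially decreasing if and only if the same is true of*

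$$h=\inf_{0<\pi[A]<1}\frac{\sup_{\beta\in[\beta_0,1]}\mathscr E_{T_\beta}(A)}{\sup_{\beta\in[\beta_0,1]}\pi_\beta[A]\,\pi_\beta[A^c]}.$$

We next return to the quantities of [17]. For **ST1**, Theorem 3.1 of that paper gives $\mathbf{Gap}(P_{st})\le192\,\varepsilon^{1/4}$, with $\varepsilon$ as below.

**Theorem 3.3.** *Let $P_{st}$ use* **ST1** *or* **ST2** *with arbitrary densities $\phi_0,\dots,\phi_N=\pi$, not necessarily tempered. Suppose that $0<\phi_k[A]<1$ for all $k$. For $k^*\in\{0,\dots,N\}$ put*

$$\varepsilon=\max_{k\ge k^*,\,l<k^*}\gamma(A,k)\max\{\Phi_{T_k}(A),\delta(A,k,l)\},$$

*omitting $l$ and the overlap when $k^*=0$. Then*

$$\mathbf{Gap}(P_{st})\le\min\{3(N+2)\varepsilon,\;10\,\varepsilon^{1/2}\}.$$

For tempered densities, the overlap terms can be replaced by the persistence at a single temperature.

**Theorem 3.4.** *For $0<\pi[A]<1$ and $\beta^*\in\mathscr B$, put*

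$$\varepsilon^*=\max\Big\{\gamma(A,\beta^*),\ \sup_{\beta\in[\beta^*,1]}\gamma(A,\beta)\Phi_{T_\beta}(A)\Big\}.$$

*For tempered densities, all four schemes, and any number and choice of temperatures,*

$$\mathbf{Gap}(P_{pt})\le13\,\varepsilon^*,\qquad\mathbf{Gap}(P_{st})\le10\,(\varepsilon^*)^{1/2}.$$

In particular, both algorithms are torpid whenever $\gamma(A,\beta^*)$ and $\sup_{\beta\ge\beta^*}\Phi_{T_\beta}(A)$ are exponentially decreasing. The overlap hypothesis in Corollary 3.2 of [17], its condition 3, is therefore unnecessary.

## 4 Examples

Here $\asymp$ denotes equality up to absolute constant factors.

### 4.1 Torpid Mixing Caused by Intermediate Temperatures

Let $\mathscr X=\{-M,\dots,M\}$, $\lambda(\{j\})=e^{-j/2+|j|/4}$ and $\pi(j)\propto e^j$. Then

$$\pi_\beta[\{j\}]\propto e^{(\beta-1/2)j+|j|/4}.$$

Use Metropolis-Hastings updates that propose $j\pm1$ with equal probability, and take $\beta_k=k/(2M)$. Then $\delta\ge e^{-1}$.

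At $\beta=1$ the masses increase geometrically. If $M\notin A$ and $j=\max A$, then $\mathscr E_N(A)\ge\pi[\{j\}]/2\ge c\,\pi[A]$. Taking complements shows that $\Phi_{T_N}(A)\ge c$ for every $A$. Both bounds in Theorem 3.1 of [17] include the term $k=N$, so neither tends to zero for any $A$ and $k^*$.

Now take $A=\{j>0\}$. Every level has $\mathscr E_k(A)\le\phi_k[\{0\}]\le e^{-M/4}$, and $\pi_{1/2}[A]\pi_{1/2}[A^c]\ge1/5$. Hence $\Theta\le5(2M+1)e^{-M/4}$, and both algorithms are torpid. That tempering can be slower than the untempered chain was shown earlier by Bhatnagar and Randall [2].

### 4.2 Rapid and Torpid Mixing with Exponentially Small Overlap

Let $\mathscr X=\{1,2,3\}$, $s=e^{-M}$, $\lambda=(1,1,s)$ and $\pi\propto(1,1,s^{-2})$. Take $N=1$ and $\beta_0=0$. The two levels have masses proportional to $(1,1,s)$ and $(s,s,1)$. Thus $\delta\asymp s$, and simulated tempering is torpid.

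Let $T_0$ draw independently from $\phi_0$. Then $\mathscr E_0(A)=V_0(A)\ge cV_1(A)$ for all $A$, so $\Theta(A,I)\ge c$ whenever $0\in I$.

Let $T_1$ hold at state 1, and otherwise draw from $\pi$ conditioned on $\{2,3\}$. Every singleton has $V_1\asymp s$, and

$$W_{01}(\{1\})\asymp\mathscr E_1(\{2\})\asymp\mathscr E_1(\{3\})\asymp s.$$

So $\Theta\ge c$. By Theorem 3.1 parallel tempering has a gap of constant order, although $T_1$ is reducible.

If instead $T_1$ always holds, then $W_{01}(\{3\})\asymp s^2$ gives $\Theta\le Cs$. Parallel tempering is then torpid even though $\Theta_0\ge c$. Proper windows are therefore needed in (1).

### 4.3 Optimality of the Exponent for Simulated Tempering

Let $N\ge3$, $\mathscr X=\{0,1\}$, $\lambda=(1,1/N)$, $\pi\propto(1,N)$ and $A=\{1\}$. Choose $\beta_0,\dots,\beta_{N-1}$ in $[0,1/\ln N]$. Then $\pi[A]=1/2$, and $\phi_k[A]\asymp1/N$ for $k<N$. Let $T_k$ redraw from $\phi_k$ with probability $1/N$ if $k<N$, and with probability $1/N^2$ if $k=N$, holding otherwise. With $k^*=0$ we have $\varepsilon\asymp N^{-2}$.

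For **ST1**, write $g_k(z)=g(z,k)$ and let $\bar g$ be the average of the values $g_k(0)$. Lemma A.1 gives

$$\mathscr E_{P_{st}}(g)\ge\frac cN\sum_k(g_k(0)-\bar g)^2+\frac c{N^3}\sum_{k<N}\big[(g_k(1)-g_k(0))^2+(g_N(1)-g_k(1))^2\big].$$

On the other hand,

$$\mathrm{Var}(g)\le\frac CN\sum_k(g_k(0)-\bar g)^2+\frac C{N^2}\sum_{k<N}\big[(g_k(1)-\bar g)^2+(g_N(1)-\bar g)^2\big]\le CN\,\mathscr E_{P_{st}}(g).$$

Thus $\mathbf{Gap}(P_{st})\ge c/N$, and both bounds of Theorem 3.3 are attained up to constants. No bound independent of $N$ can have an exponent larger than $1/2$ for **ST1**.

## 5 Interpretation of Window Conductance

Define the persistence within a window by $\gamma_I(A,k)=V_k(A)/\sum_{j\in I}V_j(A)$. The update terms in (1) then equal

$$\sum_{k\in I}\gamma_I(A,k)\,\Phi_{T_k}(A).$$

If $N\in I$, then $\gamma_I(A,k)\le\gamma(A,k)/\pi[A^c]$. The swap terms satisfy $W_{kl}(A)/V_k(A)\le\delta(A,k,l)+\delta(A^c,k,l)$. So (1) differs from the bound of [17] in three ways. Persistence is measured against the whole window, the window may end before $\beta=1$, and the actual swap flow replaces the overlap.

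The denominator of (1) is the stationary variance of $\sum_{k\in I}\mathbf 1_A(x_k)$, the number of chains in the window that lie in $A$. The numerator adds up the flows that change this count. Cheeger's inequality [8] says only that a torpid parallel tempering chain has a bottleneck somewhere in $\mathscr X^{N+1}$. Since a state changes temperature only by displacing another state, that bottleneck might involve many chains blocking one another. Under the hypotheses of part 2 of Corollary 3.1, a single count always reveals torpid mixing.

## 6 Conclusion

For linear energy range and subexponentially many temperatures, exponentially small window conductance is the only cause of torpid mixing of parallel tempering. For simulated tempering, exponentially small overlap is the one additional cause.

Two questions are not settled here. For densities with infinite energy range, such as normal mixtures on $\mathbb R^M$, we prove necessity for parallel tempering only when $N$ is bounded. Also, we do not characterize rapid mixing of parallel tempering when $N$ grows. If $N$ and $1/\Theta$ are polynomially bounded and $L=O(M)$, Theorem 3.1 guarantees only a gap of $\exp(-O(M^{2/3}\ln^{1/3}M))$.

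## References

[1] Bhatnagar, N. and Randall, D. (2004). Torpid mixing of simulated tempering on the Potts model. *Proc. 15th ACM-SIAM Symposium on Discrete Algorithms*, 478–487.

[2] Bhatnagar, N. and Randall, D. (2015). Simulated tempering and swapping on mean-field models. arXiv:1508.04521.

[3] Cancrini, N., Martinelli, F., Roberto, C., and Toninelli, C. (2008). Kinetically constrained spin models. *Probab. Theory Related Fields 140*, 459–504.

[4] Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *Ann. Appl. Probab. 3*, 696–730.

[5] Dupuis, P., Liu, Y., Plattner, N., and Doll, J. D. (2012). On the infinite swapping limit for parallel tempering. *Multiscale Model. Simul. 10*, 986–1022.

[6] Ge, R., Lee, H., and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: an improved proof using soft Markov chain decomposition. arXiv:1812.00793.

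[7] Geyer, C. J. (1991). Markov chain Monte Carlo maximum likelihood. *Proc. 23rd Symposium on the Interface*, 156–163.

[8] Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc. 309*, 557–580.

[9] Lee, H. and Shen, Z. (2023). Improved bound for mixing time of parallel tempering. arXiv:2304.01303.

[10] Madras, N. and Piccioni, M. (1999). Importance sampling for families of distributions. *Ann. Appl. Probab. 9*, 1202–1225.

[11] Madras, N. and Zheng, Z. (2003). On the swapping algorithm. *Random Structures Algorithms 22*, 66–97.

[12] Marinari, E. and Parisi, G. (1992). Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett. 19*, 451–458.

[13] Rudzis, P. (2026). Spectral gap bounds for parallel tempering derived from the partition function. arXiv:2612.04551.

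[14] Son, S. (2026). Rapid convergence of tempering chains to multimodal Gibbs measures. arXiv:2604.04823.

[15] Steele, J. M. (1986). An Efron-Stein inequality for nonsymmetric statistics. *Ann. Statist. 14*, 753–758.

[16] Woodard, D. B., Schmidler, S. C., and Huber, M. (2009). Conditions for rapid mixing of parallel and simulated tempering on multimodal distributions. *Ann. Appl. Probab. 19*, 617–640.

[17] Woodard, D. B., Schmidler, S. C., and Huber, M. (2009). Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab. 14*, 780–804.

[18] Zheng, Z. (2003). On swapping and simulated tempering algorithms. *Stochastic Process. Appl. 104*, 131–154.

[19] Zhou, Q. (2025). Polynomial mixing times of simulated tempering for mixture targets by conductance decomposition. arXiv:2511.00708.

## Appendix A: Proofs of the Bounds

### A.1 Basic Estimates

**Lemma A.1.** *For $P=QTQ$ as in Section 2.1,*

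$$\tfrac13(\mathscr E_T+\mathscr E_Q)\le\mathscr E_P\le2\mathscr E_T+4\mathscr E_Q.$$

*Proof.* Both $T$ and $Q$ are self-adjoint with spectrum in $[0,1]$. We have $\mathscr E_P(f)=\mathscr E_{Q^2}(f)+\mathscr E_T(Qf)$ and $\mathscr E_Q\le\mathscr E_{Q^2}\le2\mathscr E_Q$. Also $\mathscr E_T(f-Qf)\le\|f-Qf\|^2\le\mathscr E_Q(f)$. So each of $\mathscr E_T(f)$ and $\mathscr E_T(Qf)$ is at most twice the other plus $2\mathscr E_Q(f)$. Both inequalities follow. □

For $F$ on a product space, $\mathrm E$ denotes expectation under the product density. A superscript $(k)$ means that a form is applied in coordinate $k$ with the other coordinates fixed. Put $\mathscr E_k(F)=\mathrm E[\mathscr E_k^{(k)}F]$. Writing $(kl)x$ for $x$ with coordinates $k$ and $l$ exchanged, put

$$\mathscr S_{kl}(F)=\tfrac12\int\big(F(x)-F((kl)x)\big)^2\min\{\pi_{pt}(x),\pi_{pt}((kl)x)\},\qquad\mathscr S=\sum_k\mathscr S_{k,k+1}.$$

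For $g$ on the simulated tempering space, put $g_k=g(\cdot,k)$ and

$$O_{kl}=\int(g_k-g_l)^2\min\{\phi_k,\phi_l\},\qquad O=\sum_kO_{k,k+1}.$$

The Dirichlet forms of the moves are as follows.

| | $\mathscr E_T$ | $\mathscr E_Q$, scheme 1 | $\mathscr E_Q$, scheme 2 |
|---|---|---|---|
| Parallel | $\frac{\sum_k\mathscr E_k(F)}{2(N+1)}$ | $\frac{\sum_{k<l}\mathscr S_{kl}(F)}{(N+1)^2}$ | $\frac{\mathscr S(F)}{2N}$ |
| Simulated | $\frac{\sum_k\mathscr E_k(g_k)}{2(N+1)}$ | $\frac{\sum_{k<l}O_{kl}}{2(N+1)^2}$ | $\frac{O}{4(N+1)}$ |

If $\nu$ is a symmetric measure on $\mathscr X^2$ with marginal $\nu_1$, then for every real $\xi$,

$$\tfrac12\iint(f(z)-f(y))^2d\nu\le2\int(f-\xi)^2d\nu_1.\tag{2}$$

The marginal of $m_{kl}$ is at most $\min\{\phi_k,\phi_l\}$.

Since $\ln\pi_\beta(z)$ is concave in $\beta$,

$$\min\{\pi_\beta,\pi_{\beta''}\}\le\pi_{\beta'}\qquad(\beta\le\beta'\le\beta'').\tag{3}$$

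The ratio $\pi_{\beta'}/\pi_\beta$ equals $e^{(\beta'-\beta)u}$ divided by its $\pi_\beta$-mean. So if $t$ is a median of $u$ under $\pi_\beta$,

$$\pi_{\beta'}/\pi_\beta\le\min\big\{e^{|\beta'-\beta|L},\;2e^{(\beta'-\beta)(u-t)}\big\}.\tag{4}$$

The law of $u$ is stochastically increasing in $\beta$. We fix medians $t_0\le\dots\le t_N$ of $u$ under $\phi_0,\dots,\phi_N$. "By reflection" means replacing $(u,\beta)$ by $(-u,-\beta)$ and reversing the order of the levels. Finally, we write $V_I=\sum_{k\in I}V_k$.

### A.2 Upper Bounds

*Upper bounds in Theorem 3.1.* Take $f=\mathbf 1_A$, $I=\{a,\dots,b\}$ and $F(x)=\sum_{k\in I}f(x_k)$. Then $\mathrm{Var}(F)=V_I(f)$. The term $\mathscr S_{kl}(F)$ equals $W_{kl}(f)$ if exactly one index is in $I$, and vanishes otherwise. For **PT2**, Lemma A.1 gives $\mathbf{Gap}\le2\Theta/N$. This also implies the square-root bound, since the gap is at most one.

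For **PT1**, we claim that if $l<a\le k$ and $0<\tau\le1$, then

$$W_{kl}(f)\le2\tau V_k(f)+(10/\tau)W_{a-1,a}(f).\tag{5}$$

Order each pair so that $u(z)\le u(y)$, whence $m_{kl}(z,y)=\phi_k(z)\phi_l(y)$. Let $Z=\{\phi_k>\phi_a/\tau\}$, which is an upper level set of $u$, and let $Y=\{u<t_{a-1}\}$. Every pair falls in at least one of three classes.

- *Both points lie in $Z$.* Since $\phi_l[Z]\le\phi_a[Z]\le\tau$, these pairs contribute at most $2\tau V_k(f)$ by (2).
- *$z\notin Z$ and $y\notin Y$.* By (4), $m_{kl}\le(2/\tau)m_{a-1,a}$ on these pairs.
- *Both points lie in $Y$.* By (4), $\phi_k\le2\phi_a$ on $Y$, so the contribution is at most $4\min_\xi\int_Y(f-\xi)^2\phi_a$. Restricting $W_{a-1,a}$ to pairs with exactly one point in $Y$, and using $\phi_{a-1}[Y^c]\ge1/2$, shows that this is at most $8W_{a-1,a}(f)$.

This proves (5), and reflection gives its analogue for $k\le b<l$. At most $(N+1)^2/4$ pairs of levels have exactly one index in $I$. Lemma A.1 therefore gives $\mathbf{Gap}\le4\tau+10\,\Theta/\tau$. If $0<\Theta\le1$, take $\tau=\Theta^{1/2}$. If $\Theta=0$, let $\tau\to0$. If $\Theta>1$, the bound is trivial. □

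*Upper bounds in Theorem 3.2.* Let the overlap $\delta$ be attained between levels $j-1$ and $j$, and take $g(z,k)=\mathbf 1\{k\ge j\}$. By (3), $O_{kl}\le\delta$ for $k<j\le l$. The variance is $j(N+1-j)/(N+1)^2$, so $\mathbf{Gap}\le2\delta$ for either scheme.

Next fix $A$ and $I$, let $f=\mathbf 1_A$, and put $W=W_{a-1,a}(f)+W_{b,b+1}(f)$. If $a>0$, let $o=\min\{\phi_{a-1},\phi_a\}$ and $\xi_-=\int fo/\int o$. Since $m_{a-1,a}(z,y)\ge o(z)o(y)$,

$$\int(f-\xi_-)^2o\le W_{a-1,a}(f)/\delta.$$

Define $\xi_+$ in the same way at the other end. Set $g_k=\xi_-$ for $k<a$, $g_k=f$ for $k\in I$, and $g_k=\xi_+$ for $k>b$. At most two boundaries lie between any two levels, so (3) gives $O_{kl}\le2W/\delta$. Hence $4\mathscr E_Q(g)\le2W/\delta$ for either scheme. Since $\mathrm{Var}(g)\ge V_I(f)/(N+1)$, we obtain $\mathbf{Gap}\le2(N+1)\Theta/\delta$. □

*Proof of Theorem 3.3.* Write $n=N+1$, $p_k=\phi_k[A]$ and $q_k=1-p_k$. Put

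$$I=\{k\ge k^*\},\qquad s=\sum_{k\in I}p_k,\qquad s'=n-s,\qquad\rho=np_N/s\le n.$$

Since $\gamma(A,k)=p_k/\max\{p_k,p_N\}$, both $p_k\Phi_{T_k}(A)$ and $p_k\delta(A,k,l)$ are at most $\varepsilon\max\{p_k,p_N\}$ for $l<k^*\le k$.

The function $g=\mathbf 1_{A\times I}$ has variance $ss'/n^2$. We have $\sum_Ip_kq_k\le ss'/n$, $\sum_Iq_k\le s'$ and $k^*\le s'$. Therefore

$$2\mathscr E_T(g)\le\frac\varepsilon n\sum_{k\in I}q_k(p_k+p_N)\le\varepsilon(1+\rho)\mathrm{Var}(g).$$

For **ST1**,

$$4\mathscr E_Q(g)\le2n^{-2}k^*\varepsilon(s+np_N)\le2\varepsilon(1+\rho)\mathrm{Var}(g).$$

For **ST2**, $\mathscr E_Q(g)=0$ if $k^*=0$. Otherwise $s'\ge1$, and $4\mathscr E_Q(g)\le\varepsilon\min\{1,s\}/n\le2\varepsilon\mathrm{Var}(g)$. In all cases,

$$\mathbf{Gap}\le3\varepsilon(1+\rho)\le3(N+2)\varepsilon.\tag{6}$$

For the square-root bound we may assume $\varepsilon\le1$. For **ST1**, take $g=\mathbf 1_{A\times\{N\}}$. Then $\mathrm{Var}(g)\ge p_N/(2n)$, $2\mathscr E_T(g)\le\varepsilon p_N/n$ and $4\mathscr E_Q(g)\le2(k^*\varepsilon p_N+s)/n^2$. So $\mathbf{Gap}\le6\varepsilon+4/\rho$. Use this when $\rho>\varepsilon^{-1/2}$, and use (6) otherwise.

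For **ST2**, the function $g(z,k)=k$ gives $\mathbf{Gap}\le12/(n(n+1))\le6/(N+2)$. Multiplying by (6) gives $\mathbf{Gap}^2\le18\varepsilon$. □

*Proof of Theorem 3.4.* Let $k^*=\min\{k:\beta_k\ge\beta^*\}$ and $p^*=\pi_{\beta^*}[A]$. For $l<k^*\le k$, (3) gives $\gamma(A,k)\delta(A,k,l)\le\gamma(A,\beta^*)$. So Theorem 3.3 gives the bound for $P_{st}$.

For $P_{pt}$ we may assume $\varepsilon^*\le1/4$, so that $p^*\le\varepsilon^*p_N\le1/4$. Let $t$ be a median of $u$ under $\pi_{\beta^*}$. Fix $l<k^*\le k$, and let $r$ be the value at $u=t$ of the ratio $\phi_k/\pi_{\beta^*}$, viewed as a nondecreasing function of $u$. Then $q_k\ge r(1/2-p^*)\ge r/4$. By (4),

$$W_{kl}(A)\le q_k\,\phi_l[A\cap\{u\ge t\}]+\phi_k[A\cap\{u<t\}]\le2q_kp^*+rp^*\le6q_kp^*.$$

We now use the test set of [17], $B=\{x:x_k\notin A\text{ for all }k\ge k^*\}$. It satisfies $\pi_{pt}[B^c]\ge\max_{k\ge k^*}p_k$. For $l<k^*\le k$,

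$$\mathscr E_k(\mathbf 1_B)=\pi_{pt}[B]\,p_k\Phi_{T_k}(A),\qquad\mathscr S_{kl}(\mathbf 1_B)=\pi_{pt}[B]\,W_{kl}(A)/q_k,$$

and all other terms vanish. Lemma A.1 gives $\mathbf{Gap}\le\varepsilon^*+12p^*/p_N\le13\varepsilon^*$. □

### A.3 From Sets to Functions

The next lemma adapts the proof of Cheeger's inequality [8] to several distributions with different means. From now on assume $\Theta>0$ whenever it appears in a lower bound, and put

$$\Lambda=\frac{\Theta^2}{64(N+2)^2}<1.$$

**Lemma A.2.** *For every window $I=\{a,\dots,b\}$ and every $f$,*

$$\Lambda V_I(f)\le\sum_{k\in I}\mathscr E_k(f)+W_{a-1,a}(f)+W_{b,b+1}(f).\tag{7}$$

*For the full window, $\Theta_0$ may replace $\Theta$ in the definition of $\Lambda$.*

*Proof.* The right side of (7) is $\mathscr R=\frac12\iint(f(z)-f(y))^2d\nu$, where $\nu$ is symmetric with marginal at most $3\sum_I\phi_k$. Applying (1) to the level sets of a function $g$ and integrating over the level gives

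$$\iint|g(z)-g(y)|\,d\nu\ge\Theta\sum_{k\in I}\iint|g(z)-g(y)|\,\phi_k(z)\phi_k(y).\tag{8}$$

Let $d(t)$ be the distance from $t$ to the set of means $\{\int f\phi_k:k\in I\}$, and let $H$ be an antiderivative of $d$. The means cut any interval into at most $N+2$ pieces, and the integral of $d$ over a piece of length $\ell$ is at least $\ell^2/4$. Since $d$ is also 1-Lipschitz,

$$\frac{(t-s)^2}{4(N+2)}\le|H(t)-H(s)|\le|t-s|\,d(s)+\frac{(t-s)^2}2.$$

Take $g=H\circ f$ in (8). Using Cauchy-Schwarz and $\int d(f)^2\phi_k\le V_k(f)$, we get

$$\frac{\Theta\,V_I(f)}{2(N+2)}\le\sqrt{6\mathscr RV_I(f)}+\mathscr R.$$

If $\mathscr R\le V_I(f)$, the right side is at most $4\sqrt{\mathscr RV_I(f)}$, which gives (7). Otherwise (7) holds because $\Lambda<1$. □

*Lower bound in Theorem 3.2.* As in the comparison with mixtures in [10], we reduce to a function of the state alone. Write $n=N+1$. Given $g$, put $f(z)=g_{l(z)}(z)$, where $l(z)$ is the first index maximizing $\phi_l(z)$. By (3), $\phi_j(z)\ge\phi_k(z)$ for every $j$ between $k$ and $l(z)$. Telescoping and Cauchy-Schwarz give

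$$\Delta:=\sum_k\int(g_k-f)^2\phi_k\le n^2O.$$

By (2) and Lemma A.2,

$$V:=\sum_kV_k(f)\le Cn^2\Theta_0^{-2}\Big(2\sum_k\mathscr E_k(g_k)+4\Delta\Big).$$

Let $\bar f_k=\int f\phi_k$. Integrating against $\min\{\phi_k,\phi_{k+1}\}$ gives

$$\delta(\bar f_k-\bar f_{k+1})^2\le2V_k(f)+2V_{k+1}(f).\tag{9}$$

Hence $\sum_k(\bar f_k-\bar f_0)^2\le4n^2V/\delta$, and

$$n\mathrm{Var}(g)\le\sum_k\int(g_k-\bar f_0)^2\phi_k\le2\Delta+\frac{10n^2V}\delta\le\frac{Cn^6}{\delta\,\Theta_0^2}\Big(\sum_k\mathscr E_k(g_k)+O\Big).$$

By Lemma A.1, the last bracket is at most $6n^2\mathscr E_{P_{st}}(g)$. □

*Proof of Corollary 3.2.* By Theorem 3.2, $c\,\delta^2\Theta_0^2/(N+1)^8\le\Theta\le\Theta_0$. So it suffices to compare $\Theta_0$ with $h$.

For $\beta\in[\beta_k,\beta_{k+1}]$, the density $\pi_\beta$ is a normalized weighted geometric mean of $\phi_k$ and $\phi_{k+1}$, with normalizing constant at least $\delta$. Thus $\pi_\beta\le(\phi_k+\phi_{k+1})/\delta$. The Metropolis flow between two points is the proposal measure times $\pi_\beta$ at the point with smaller $u$. Together with (9), this gives

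$$\mathscr E_{T_\beta}(A)\le\frac{\mathscr E_k(A)+\mathscr E_{k+1}(A)}\delta,\qquad\pi_\beta[A]\pi_\beta[A^c]\le\frac{3(V_k(A)+V_{k+1}(A))}{\delta^2}.$$

Therefore $\delta h/(N+1)\le\Theta_0\le3(N+1)h/\delta^2$. □

### A.4 Parallel Tempering with Few Temperatures

We first prove a bound whose exponent is linear in the number of levels. We allow more general forms than $\mathscr E_k$, for use in Section A.5.

**Proposition A.1.** *Let $\phi_0,\dots,\phi_n$, with $n\ge1$, be tempered densities at increasing inverse temperatures. Let $\mathscr G_k(f)=\frac12\iint(f(z)-f(y))^2d\nu_k$ for symmetric measures $\nu_k$, and suppose that $\mathscr G_k(f)\le\Gamma\int f^2\phi_k$ for some $\Gamma\ge1$. Suppose that (7) holds for all windows and all $f$, with $\mathscr G_k$ in place of $\mathscr E_k$ and with some constant $\Lambda\in(0,1]$. Put $\mathscr G(F)=\sum_k\mathrm E[\mathscr G_k^{(k)}F]$. Then every $F$ on $\mathscr X^{n+1}$ satisfies*

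$$\mathrm{Var}(F)\le\Gamma\big(2(n+1)/\Lambda\big)^{Cn}\big(\mathscr G(F)+\mathscr S(F)\big).$$

The proof prepares configurations in which a coordinate is free to move, an idea familiar from kinetically constrained models [3]. Symmetrization over the levels also underlies infinite swapping [5].

*Proof.* Put $\eta=\Lambda/16$ and $\kappa=\eta\Lambda/48$.

**Step 1: swap partners.** Fix an ordered pair $(k,l)$ of adjacent levels, and let $r=\phi_k/\phi_l$. Choose $w=w_{kl}>0$ with $\phi_l[r>w]\le\eta\le\phi_l[r\ge w]$. We claim that

$$W_{kl}(f)\le4\eta V_k(f)+(w/\eta)V_l(f).\tag{10}$$

Write $m_{kl}(z,y)=\phi_l(z)\phi_l(y)\min\{r(z),r(y)\}$, and let $G=\{r>w/\eta\}$. On $G^c\times G^c$ the minimum is at most $w/\eta$, which gives the second term. For $z\in G$, the integral of $m_{kl}(z,\cdot)$ is at most $\phi_l(z)(\eta r(z)+w)\le2\eta\phi_k(z)$. For $z\notin G$, its integral over $G$ is at most $\phi_k(z)\phi_l[G]\le\eta\phi_k(z)$. So the remaining part of $m_{kl}$ has marginal at most $2\eta\phi_k$, and (2) proves (10).

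Define

$$\omega_{kl}=\min\{1,w_{kl}/\kappa\},\qquad U_{kl}=\{\phi_k\ge\kappa\,\omega_{kl}\,\phi_l\}.$$

Then $\phi_l[U_{kl}]\ge\eta$. Abbreviate $U_j^+=U_{j+1,j}$ and $U_j^-=U_{j-1,j}$. For arbitrary $k$ and $l$, let $\omega_{k\to l}$ be the product of the $\omega$'s along the directed path from $k$ to $l$, with $\omega_{k\to k}=1$.

**Step 2: inequalities for one coordinate.** We show that

$$V_k(f)\le\frac3\Lambda\sum_l\omega_{k\to l}\,\mathscr G_l(f),\tag{11}$$

$$\int f^2\phi_k\le\frac1\kappa\Big(\sum_{l\le k}\omega_{k\to l}\,\mathscr G_l(f)+\int_{U_k^+}f^2\phi_k\Big)\qquad(k<n).\tag{12}$$

For a window $I=\{a,\dots,b\}$ containing $k$, put $\omega(I)=\omega_{k\to a}\,\omega_{k\to b}$. Choose $I$ to maximize $\omega(I)V_I(f)$, and to be maximal under inclusion among the maximizers. If $a>0$, then

$$\omega_{a,a-1}\big(V_I(f)+V_{a-1}(f)\big)<V_I(f).$$

This forces $\omega_{a,a-1}<1$, so $w_{a,a-1}=\kappa\,\omega_{a,a-1}$ and $w_{a,a-1}V_{a-1}(f)\le\kappa V_I(f)$. By (10),

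$$W_{a-1,a}(f)\le(4\eta+\kappa/\eta)V_I(f)\le\tfrac13\Lambda V_I(f).$$

The same bound holds at the right end. Hence (7) gives $\Lambda V_I(f)\le3\sum_I\mathscr G_l(f)$. Now (11) follows, because $V_k(f)\le\omega(I)V_I(f)$ and $\omega(I)\le\omega_{k\to l}$ for $l\in I$.

Repeating the argument over windows with right end $k$ gives

$$V_k(f)\le\frac3\Lambda\Big(\sum_{l\le k}\omega_{k\to l}\,\mathscr G_l(f)+W_{k,k+1}(f)\Big).$$

Outside $U_k^+$ we have $\phi_{k+1}\le\kappa\phi_k$. So (2) gives

$$W_{k,k+1}(f)\le2\kappa\int f^2\phi_k+2\int_{U_k^+}f^2\phi_k.$$

Since $\phi_k[U_k^+]\ge\eta$, we have $\eta(\int f\phi_k)^2\le2V_k(f)+2\int_{U_k^+}f^2\phi_k$, and therefore

$$\int f^2\phi_k\le\frac3\eta\Big(V_k(f)+\int_{U_k^+}f^2\phi_k\Big).$$

Combine the last three displays. The coefficient of $\int f^2\phi_k$ on the right is $18\kappa/(\eta\Lambda)<1/2$. Moving that term to the left gives (12).

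**Step 3: moving a coordinate between levels.** In this step and the next, $F$ is invariant under permutations of its coordinates. Define

$$B_k=\{x_j\in U_j^+\text{ for all }j<k\},\qquad B_k'=\{x_j\in U_j^-\text{ for all }j>k\}.$$

For $l\le k$ and $x\in B_k$,

$$\omega_{k\to l}\prod_{j=l}^{k-1}\phi_j(x_j)\le\kappa^{-n}\prod_{j=l}^{k-1}\phi_{j+1}(x_j).$$

After this replacement, the coordinates other than $k$ carry exactly the densities $\phi_j$ with $j\ne l$. Relabeling them and using the symmetry of $F$ gives

$$\omega_{k\to l}\,\mathrm E\big[\mathbf 1_{B_k}\,\mathscr G_l^{(k)}F\big]\le\kappa^{-n}\,\mathrm E\big[\mathscr G_l^{(l)}F\big].\tag{13}$$

For $l\ge k$ the same holds with $B'_k$ in place of $B_k$.

**Step 4: symmetric functions.** Let $X$ and $Y$ be independent draws from the product density, conditioned on $B_n$ and on $B_0'$ respectively. Subtract a constant from $F$ so that $F(Y)$ has mean zero, and put $\alpha_k=\mathrm E[F^2\mathbf 1_{B_k}]$. Apply (12) in coordinate $k$, integrate over $B_k$, and use (13). This gives $\alpha_k\le\kappa^{-1}(\kappa^{-n}\mathscr G(F)+\alpha_{k+1})$. Therefore

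$$\mathrm{Var}(F)\le\alpha_0\le n\kappa^{-2n}\mathscr G(F)+\kappa^{-n}\alpha_n.$$

Let $Z^k=(X_0,\dots,X_k,Y_{k+1},\dots,Y_n)$ and $Z^{-1}=Y$. By independence,

$$\alpha_n\le\mathrm E\big(F(X)-F(Y)\big)^2\le(n+1)\sum_{k=0}^n\mathrm E\big(F(Z^k)-F(Z^{k-1})\big)^2.$$

The configurations $Z^k$ and $Z^{k-1}$ lie in $B_k\cap B_k'$ and differ only in coordinate $k$. They involve $n+2$ independent variables, each with density at most $1/\eta$ times the corresponding $\phi_j$. By (11) and (13), the $k$th term of the sum is at most

$$2\eta^{-(n+2)}\,\mathrm E\big[\mathbf 1_{B_k\cap B_k'}\,V_k^{(k)}F\big]\le6\,\eta^{-(n+2)}\Lambda^{-1}\kappa^{-n}\,\mathscr G(F).$$

Hence $\mathrm{Var}(F)\le(2/\Lambda)^{Cn}\mathscr G(F)$ for symmetric $F$.

**Step 5: general functions.** Let $\tilde F(x)$ be the average of $F(\sigma x)$ over the permutations $\sigma$ that arrange the coordinates in nondecreasing order of $u$. Then $\tilde F$ is symmetric.

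Bubble sort carries $x$ to any such $\sigma x$ in at most $(n+1)^2$ adjacent exchanges, without repeating a permutation. None of these exchanges decreases the product density. Apply Cauchy-Schwarz along this path, and bound the sum along the path by the sum over all permutations and all adjacent pairs. After integration this gives

$$\mathrm E(F-\tilde F)^2\le2(n+1)^2(n+1)!\,\mathscr S(F).$$

Finally,

$$\mathrm{Var}(F)\le2\mathrm{Var}(\tilde F)+2\mathrm E(F-\tilde F)^2,\qquad\mathscr G(\tilde F)\le2\mathscr G(F)+2(n+1)\Gamma\,\mathrm E(F-\tilde F)^2.$$

Applying Step 4 to $\tilde F$ completes the proof. □

For the original chain, put $\mathscr H(F)=\sum_k\mathscr E_k(F)+\mathscr S(F)$. By Lemma A.1, for either scheme,

$$\mathscr H(F)\le3(N+1)^2\mathscr E_{P_{pt}}(F).\tag{14}$$

Also $\ln(1/\Lambda)\le CD$. Lemma A.2 and Proposition A.1, with $\mathscr G_k=\mathscr E_k$ and $\Gamma=2$, now give $\mathbf{Gap}(P_{pt})\ge e^{-CND}$.

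### A.5 Reduction to Few Temperatures

It remains to prove the bound involving $L$, so assume $L<\infty$. Fix an integer $K\ge1$. Divide $[0,1]$ and the range of $u$ into $K$ equal cells each, and group the levels according to the cells containing $\beta_k$ and $t_k$. Both sequences are monotone, so this gives at most $2K$ intervals of levels, which we call *blocks*. Within a block, $\beta_k$ varies by at most $1/K$ and $t_k$ by at most $L/K$.

Let $J$ consist of the endpoints of all blocks together with one arbitrary level, so that $|J|\le4K+1$. Consecutive elements of $J$ are either adjacent levels or lie in one block. Put

$$R=8\,e^{2L/K^2}(32/\Lambda)^K.$$

The next lemma compares swaps between the original levels with swaps within $J$. The exponent $L/K^2$ matters, because Proposition A.1 will raise $R$ to a power of order $K$.

**Lemma A.3.** *Let $i<j$ be consecutive elements of $J$. There is a level $b\in[i,j)$ in the block of $i$ such that, for all $f$,*

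$$W_{b,b+1}(f)\le\tfrac14\Lambda V_i(f)+R\,W_{ij}(f).$$

*There is also a level $a\in(i,j]$ in the block of $j$ such that $W_{a-1,a}(f)\le\frac14\Lambda V_j(f)+R\,W_{ij}(f)$ for all $f$.*

*Proof.* By reflection it suffices to find $b$. If $j=i+1$, take $b=i$. Otherwise $i$ and $j$ lie in one block. Put $\theta=K^{-2}$, and note that

$$m_{ij}(z,y)=\phi_i(z)\phi_j(y)\min\big\{1,e^{(\beta_j-\beta_i)(u(z)-u(y))}\big\}.\tag{15}$$

If $\beta_j-\beta_i\le\theta$, then (4) gives $m_{ij}(z,y)\ge e^{-\theta L}\phi_i(z)\phi_i(y)$. So $W_{i,i+1}(f)\le2V_i(f)\le2e^{\theta L}W_{ij}(f)$, and we again take $b=i$.

Otherwise let $\beta'=\beta_i+\theta$, and choose $b$ with $\beta_b\le\beta'<\beta_{b+1}$. Put

$$s=K^2\ln(32/\Lambda),\qquad G=\{u\ge t_i-s\},$$

and let $\xi$ be the mean of $f$ under $\phi_i$ conditioned on $G$. Since $\phi_i[G]\ge1/2$,

$$\Big(\xi-\int f\phi_i\Big)^2\le\frac{\phi_i[G^c]}{\phi_i[G]}\,V_i(f)\le V_i(f),$$

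so $\int(f-\xi)^2\phi_i\le2V_i(f)$. By (4), the ratio $\pi_{\beta'}/\phi_i$ is at most $\Lambda/16$ on $G^c$ and at most $e^{\theta L}$ everywhere. Then (2) and (3) give

$$W_{b,b+1}(f)\le2\int(f-\xi)^2\pi_{\beta'}\le\tfrac14\Lambda V_i(f)+2e^{\theta L}\int_G(f-\xi)^2\phi_i.$$

For $z\in G$ and $u(y)\le t_j$, the minimum in (15) is at least $e^{-(s+L/K)/K}$. We have $\phi_j[u\le t_j]\ge1/2$, and $\xi$ minimizes the integral over $G$ among all constants. Hence

$$W_{ij}(f)\ge\tfrac14\,e^{-s/K-L/K^2}\int_G(f-\xi)^2\phi_i.$$

The last two displays prove the lemma. □

*Completion of the proof of Theorem 3.1.* For $i\in J$, let $\mathscr G_i$ be the sum of $\mathscr E_l$ over all levels $l$ in the block of $i$. By (2) and (4),

$$\mathscr G_i(f)\le\Gamma\int f^2\phi_i,\qquad\Gamma=2(N+1)e^{L/K}.$$

Consider a window $I'=J\cap[i,i']$ of $J$, where $i,i'\in J$. Enlarge $[i,i']$ to a window $[a,b]$ of the original levels, using Lemma A.3 at each end that has a further neighbor in $J$. Every level in $[a,b]$ lies in a block meeting $I'$, so $\sum_{l=a}^b\mathscr E_l\le\sum_{j\in I'}\mathscr G_j$.

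Apply (7) to $[a,b]$ and bound its boundary terms by Lemma A.3. The two variance terms total at most $\Lambda V_{I'}(f)/2$ and can be moved to the left. It follows that the levels in $J$ satisfy the hypothesis of Proposition A.1 with constant $\Lambda/(2R)$.

Let $\mathrm{Var}_J$ denote the variance over the coordinates in $J$. Apply the proposition with the other coordinates fixed, and then average over them:

$$\mathrm E\,\mathrm{Var}_J(F)\le\Gamma\Big(\frac{CKR}\Lambda\Big)^{CK}\Big(\sum_{i\in J}\mathrm E[\mathscr G_i^{(i)}F]+\sum_{\substack{i<j\\\text{consecutive in }J}}\mathscr S_{ij}(F)\Big).\tag{16}$$

We bound the last bracket by a path comparison, as in [4]. Let $i$ and $l$ lie in one block. The transposition $(il)$ is a product of at most $2N$ adjacent exchanges within that block, using each adjacent pair at most twice. An exchange of levels $j$ and $j+1$ changes $\ln\pi_{pt}$ by at most $(\beta_{j+1}-\beta_j)L$. So $\ln\pi_{pt}$ stays within $2L/K$ of its initial value along the path. Cauchy-Schwarz gives

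$$2\mathscr S_{il}(F)\le\mathrm E\big(F-F\circ(il)\big)^2\le8Ne^{2L/K}\mathscr S(F).$$

Also, by (4) and (2),

$$\mathrm E[\mathscr E_l^{(i)}F]\le e^{L/K}\mathscr E_l\big(F\circ(il)\big)\le e^{L/K}\Big(2\mathscr E_l(F)+4\,\mathrm E\big(F-F\circ(il)\big)^2\Big).$$

Consecutive elements of $J$ in different blocks are adjacent levels, so their swap terms already occur in $\mathscr S(F)$. The last bracket in (16) is therefore at most $C(N+1)^3e^{3L/K}\mathscr H(F)$.

For a product measure, the Efron-Stein inequality [15] states that $\mathrm{Var}(F)\le\sum_k\mathrm E\,\mathrm{Var}_{\{k\}}(F)$. For each $k$, choose $J$ to contain $k$, so that $\mathrm E\,\mathrm{Var}_{\{k\}}(F)\le\mathrm E\,\mathrm{Var}_J(F)$. Combining this with (14) and (16) gives

$$\ln\frac1{\mathbf{Gap}(P_{pt})}\le C\Big(\ln(N+1)+\frac LK+K\ln\frac{CKR}\Lambda\Big)\le C\Big(K^2D+\frac LK\Big).$$

Take $K=\max\{1,\lceil(L/D)^{1/3}\rceil\}$. The right side is then at most $C(D+D^{1/3}L^{2/3})$, which completes the proof. □
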